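\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Estimation Guarantee\\ for Monotone Multi-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a monotone multi-index model, the mean response is a coordinate-wise monotone function of $k$ linear forms in $d$ variables. Gamarnik and Gaudio showed that if the forms are sparse and nonnegative, then $O(\log d)$ samples suffice to estimate the mean response to any fixed accuracy in $L_2$. We give a short proof whose only outside ingredient is Hoeffding's inequality. It rests on one observation: rounding a random variable down to a grid of its quantiles, or rounding it up, gives almost the same distribution. The proof uses fewer assumptions than the original, and gives explicit constants that are polynomial in the inverse accuracy. It also applies to the two-stage estimator of Gamarnik and Gaudio.
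\end{abstract}

\section{Introduction}
Consider a regression model $\mathbb{E}[Y|X]=f(\beta^TX)$ in which both the $d\times k$ matrix $\beta$ and the transfer function $f:\mathbb{R}^k\to\mathbb{R}$ are unknown. When $f$ is nondecreasing in each coordinate, this is a \emph{monotone multi-index} (MMI) model. Gamarnik and Gaudio \cite{GG20} studied the case where $f$ is Lipschitz and $\beta$ is nonnegative with a constant number of nonzero rows. Their main theorem says that the function $x\mapsto f(\beta^Tx)$ can then be estimated from $O(\log d)$ samples, by an estimator that is itself of MMI form.

Their proof has two stages. The first estimates the column space of $\beta$ by the Stein identity and semidefinite program of \cite{Yang}, and searches for a basis with a random net. The second bounds the expected VC entropy of the remaining candidates, using labeling numbers \cite{G99,GG19} and a count of high-dimensional integer partitions \cite{MS}, and then applies a uniform convergence theorem \cite{Haussler}. We show that all of these tools can be dispensed with.

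We know of no other proof of this theorem, but the ideas we use have a long history. Obtaining a uniform law of large numbers from finitely many brackets goes back to Blum \cite{Blum} and DeHardt \cite{DeHardt}. Trapping a monotone function between its values at opposite corners of a cell is standard in numerical analysis \cite{Papageorgiou,Kunsch}, and a similar step appears in recent work on multi-index bandits \cite{Dey}. Gao and Wellner \cite{GW} found the exact order of the $L_1$ bracketing entropy of monotone functions on the cube. Our Lemma \ref{lemma:brackets} is a crude form of their bound, with a much shorter proof. Grids of quantiles were used for learning under product distributions by Harms and Yoshida \cite{HY}. For sparse index models without shape constraints, \cite{AB} and \cite{Steffen} prove PAC-Bayesian oracle inequalities, also without a preliminary estimate of the column space.

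\subsection{Notation}
We write $x\preceq y$ if $x_j\le y_j$ for all $j$, and call $f$ \emph{monotone} if $x\preceq y$ implies $f(x)\le f(y)$. All functions are Borel. The set of monotone functions $\mathbb{R}^k\to[0,b]$ is denoted by $\mathcal{C}(b)$. For $I\subseteq[d]$, the vector $x_I$ lists the coordinates of $x$ in $I$. As in \cite{GG20}, $(f\circ M)(x)\triangleq f(M^Tx)$, and $M^+(I)$ is the matrix $M$ with its negative entries, and its rows outside $I$, set to zero.

\subsection{The Model}\label{section:model}
The coordinates of $X\in\mathbb{R}^d$ are independent, with a common density $p_0$ supported in $[-C,C]$. The matrix $\beta^\star\in\mathbb{R}^{d\times k}$ has nonnegative entries, columns of $2$-norm at most $r$, and at most $s$ nonzero rows, where $1\le s\le d$. The function $f^\star\in\mathcal{C}(b)$ is $1$-Lipschitz for the $2$-norm. We observe independent copies $(X_i,Y_i)_{i=1}^n$ of $(X,Y)$, where
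\begin{equation}\label{eq:model}
Y=g^\star(X)+Z,\qquad g^\star\triangleq f^\star\circ\beta^\star .
\end{equation}
The noise $Z$ is independent of $X$, has mean zero, and satisfies $|Z|\le\eta$. Put $B\triangleq b+\eta$, so that $|Y-u|\le B$ for every $u\in[0,b]$.

The model of \cite{GG20} is a special case. It also requires $X$ to be centered, $\beta^\star$ to have full rank, $p_0$ and $f^\star$ to be twice differentiable, $p_0\le p^\star$, certain sixth moments to be at most $\theta$, and the expected Hessian of $f^\star$ to have smallest eigenvalue $\rho_0>0$.

For a function $g$ on $[-C,C]^d$, let
\[
\Vert g\Vert_2^2\triangleq\mathbb{E}[g(X)^2],\qquad L(g)\triangleq\mathbb{E}[(Y-g(X))^2],\qquad L_n(g)\triangleq\frac1n\sum_{i=1}^n(Y_i-g(X_i))^2 .
\]
Since $\mathbb{E}[Z|X]=0$, expanding the square gives
\begin{equation}\label{eq:risk}
L(g)=\Vert g-g^\star\Vert_2^2+\mathbb{E}[Z^2].
\end{equation}

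\subsection{Outline}
Let $\mathcal{G}$ be the class of monotone functions $[-C,C]^d\to[0,b]$ that depend on at most $s$ coordinates. A nonnegative matrix preserves the order $\preceq$, so
\begin{equation}\label{eq:inclusion}
f\circ M\in\mathcal{G}\quad\text{whenever $f\in\mathcal{C}(b)$ and $M\ge0$ has at most $s$ nonzero rows.}
\end{equation}
Order preservation is used in \cite{GG20} to count labelings for one matrix at a time. We use it to treat all matrices at once: we show that $L_n$ is close to $L$ on the whole of $\mathcal{G}$. The search for the matrix then costs no further samples, and there is no need to estimate its column space first.

Section \ref{section:brackets} covers $\mathcal{G}$ by finitely many brackets. Section \ref{section:algorithm} describes a least squares estimator. Section \ref{section:main} applies Hoeffding's inequality to the brackets, and Section \ref{section:conclusion} concludes.

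\subsection{Contributions}
We prove the following form of Theorem 1 of \cite{GG20}.

\begin{theorem}\label{theorem:main}
Fix $\epsilon>0$, and let $m=\lceil 16(s+1)bB/\epsilon\rceil$. From $n$ samples of the model \eqref{eq:model}, Algorithm \ref{alg:grid} computes $f_n\in\mathcal{C}(b)$, a $d\times k$ matrix $M_n$, and a set $I_n$ of $s$ indices such that
\[
\mathbb{P}\left(\Vert f_n\circ M_n^+(I_n)-f^\star\circ\beta^\star\Vert_2^2\ge\epsilon\right)\le\epsilon
\]
whenever $n\ge C_1\log(d)+C_2$, where
\[
C_1=\frac{32sB^4}{\epsilon^2},\qquad C_2=\frac{32B^4}{\epsilon^2}\left((m+1)^s\log m+\log\frac2\epsilon\right).
\]
\end{theorem}

The estimator has the same form and the same guarantee as in \cite{GG20}. The constants no longer depend on $C$, $k$, $p^\star$, $\rho_0$ or $\theta$, and the condition $d\ge\sqrt{3/\epsilon}$ is not needed. In addition, $C_2$ is polynomial in $1/\epsilon$, whereas the bound in \cite{GG20} becomes nontrivial only when $n$ is exponential in $1/\epsilon$.

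The key step, Theorem \ref{theorem:key}, is proved in Section \ref{section:main}. The three short arguments that complete the proof of Theorem \ref{theorem:main} are in Section \ref{section:deferred}. Section \ref{section:two-stage} is a supplement that applies Theorem \ref{theorem:key} to the particular estimator of \cite{GG20}. Theorem \ref{theorem:main} does not rely on it.

\section{Construction of Brackets}\label{section:brackets}
\begin{definition}
A \emph{bracket} is a pair of functions $g_-\le g_+$ from $[-C,C]^d$ to $[0,b]$. It \emph{contains} $g$ if $g_-\le g\le g_+$ everywhere. Its \emph{width} is $\mathbb{E}[g_+(X)-g_-(X)]$.
\end{definition}

Fix an integer $m\ge1$. Choose $-C=c_0<c_1<\dots<c_m=C$ so that each of the intervals $[c_0,c_1],(c_1,c_2],\dots,(c_{m-1},c_m]$ has probability $1/m$ under $p_0$. For $x\in[-C,C]^d$, move each coordinate to the left endpoint of its interval to obtain $x^\downarrow$, and to the right endpoint to obtain $x^\uparrow$. Then $x^\downarrow\preceq x\preceq x^\uparrow$, so every $g\in\mathcal{G}$ satisfies $g(x^\downarrow)\le g(x)\le g(x^\uparrow)$. Rounding these two bounds to multiples of $b/m$ leaves only finitely many possibilities.

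\begin{lemma}\label{lemma:brackets}
There is a family of at most $\binom ds m^{(m+1)^s}$ brackets, each of width at most $(s+1)b/m$, such that every $g\in\mathcal{G}$ is contained in one of them.
\end{lemma}

\begin{remark}
The quantiles appear only in the analysis, so $p_0$ need not be known. An alternative would be to cover the Lipschitz transfer functions in the supremum norm. The size of such a cover grows with $r$, on which the constants of Theorem 1 of \cite{GG20} are not stated to depend. It would also not handle estimators that fail to be Lipschitz, such as the one in \cite{GG20}.
\end{remark}

\section{Isotonic Regression over a Grid of Matrices}\label{section:algorithm}
We try every sparse nonnegative matrix on a grid, and fit the transfer function by isotonic regression. The interpolation rule is the one used in \cite{GG19,GG20}. Ties are broken by any fixed rule.

\begin{algorithm}[H]
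\caption{Grid Least Squares}\label{alg:grid}
\begin{algorithmic}[1]
\Require Samples $(X_i,Y_i)_{i=1}^n$ and parameters $\epsilon,k,s,r,b,C$
\Ensure $f_n\in\mathcal{C}(b)$, $M_n\in\mathbb{R}^{d\times k}$, and $I_n\subseteq[d]$ with $|I_n|=s$
\State Set $\gamma=(sC)^{-1}\sqrt{\epsilon/(2k)}$. Let $\mathcal{M}$ be the set of $d\times k$ matrices with entries in $\{0,\gamma,2\gamma,\dots\}$, columns of norm at most $r$, and at most $s$ nonzero rows.
\State For each $M\in\mathcal{M}$, solve the convex quadratic program
\begin{equation}\label{eq:qp}
\min_{F\in[0,b]^n}\ \sum_{i=1}^n(Y_i-F_i)^2\qquad\text{s.t. } F_i\le F_j\text{ whenever }M^TX_i\preceq M^TX_j .
\end{equation}
\State Let $M_n$ be a matrix with the smallest optimal value, and let $F$ be its solution.
\State Return $f_n(u)=\max\left(\{0\}\cup\{F_i:M_n^TX_i\preceq u\}\right)$, the matrix $M_n$, and a set $I_n$ of size $s$ containing the indices of the nonzero rows of $M_n$.
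\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{proposition:optimal}
The pair $(f_n,M_n)$ minimizes $L_n(f\circ M)$ over $f\in\mathcal{C}(b)$ and $M\in\mathcal{M}$.
\end{proposition}

By construction, $M_n^+(I_n)=M_n$. The algorithm solves at most $\binom ds(1+r/\gamma)^{sk}$ convex programs in $n$ variables. This number is polynomial in $d$ when the other parameters are constant.

\section{Estimation guarantees for sparse monotone functions}\label{section:main}
The next result says that within $\mathcal{G}$, a function that fits the data better cannot be much farther from the truth.

\begin{theorem}\label{theorem:key}
Let $t>0$ and $m=\lceil 8(s+1)bB/t\rceil$, and put
\[
\Phi_n(t)\triangleq 2\binom ds m^{(m+1)^s}\exp\left(-\frac{nt^2}{8B^4}\right).
\]
With probability at least $1-\Phi_n(t)$, all $g,h\in\mathcal{G}$ with $L_n(g)\le L_n(h)$ satisfy
\[
\Vert g-g^\star\Vert_2^2<\Vert h-g^\star\Vert_2^2+t .
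\]
\end{theorem}

We use Hoeffding's inequality \cite{Hoeffding}: if $\overline W$ is the average of $n$ independent copies of a random variable $W\in[0,K]$ and $u>0$, then each of the events $\overline W\ge\mathbb{E}W+u$ and $\overline W\le\mathbb{E}W-u$ has probability at most $\exp(-2nu^2/K^2)$.

\begin{proof}[Proof of Theorem \ref{theorem:key}]
For each bracket $(g_-,g_+)$ of Lemma \ref{lemma:brackets}, let $W_-$ and $W_+$ be the minimum and maximum of $(Y-u)^2$ over $u\in[g_-(X),g_+(X)]$. Both lie in $[0,B^2]$. The map $u\mapsto(Y-u)^2$ is $2B$-Lipschitz on $[0,b]$, so
\[
\mathbb{E}W_+-\mathbb{E}W_-\le 2B\cdot\frac{(s+1)b}{m}\le\frac t4 .
\]
Let $\overline W_\pm$ be the averages of $W_\pm$ over the sample. By Hoeffding's inequality and a union bound, with probability at least $1-\Phi_n(t)$ we have
\[
\overline W_->\mathbb{E}W_--\frac t4\quad\text{and}\quad\overline W_+<\mathbb{E}W_++\frac t4\qquad\text{for every bracket.}
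\]
Assume this holds. For $g\in\mathcal{G}$, take a bracket containing $g$. Then $L_n(g)\in[\overline W_-,\overline W_+]$ and $L(g)\in[\mathbb{E}W_-,\mathbb{E}W_+]$, so the last two displays give $|L_n(g)-L(g)|<t/2$. Hence, for $g,h\in\mathcal{G}$, the inequality $L_n(g)\le L_n(h)$ implies $L(g)<L(h)+t$. Now apply \eqref{eq:risk}.
\end{proof}

\section{Conclusion}\label{section:conclusion}
The $O(\log d)$ guarantee for MMI models follows from one rounding argument and one union bound. The sample size is governed by monotonicity and sparsity. The Lipschitz condition serves only to fix the mesh of the grid of matrices. We have not tried to optimize the dependence on $\epsilon$; sharper rates for isotonic least squares, obtained by heavier methods, can be found in \cite{Han}. It would be interesting to obtain the same guarantee, under the assumptions of Section \ref{section:model} alone, without enumerating the $\binom ds$ supports.

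\section{Deferred proofs}\label{section:deferred}
\begin{proof}[Proof of Lemma \ref{lemma:brackets}]
Let $g\in\mathcal{G}$, and view it as a function of $x_I$, where $|I|=s$. For each $v\in\{c_0,\dots,c_m\}^I$, choose $q(v)\in\{0,\frac bm,\dots,\frac{(m-1)b}m\}$ with $q(v)\le g(v)\le q(v)+\frac bm$. By monotonicity, $g$ is contained in the bracket
\[
g_-(x)=q(x_I^\downarrow),\qquad g_+(x)=q(x_I^\uparrow)+\frac bm .
\]
This bracket is determined by $I$ and $q$, for which there are at most $\binom ds m^{(m+1)^s}$ choices.

The vector $X_I^\downarrow$ is uniform on $\{c_0,\dots,c_{m-1}\}^I$, and $X_I^\uparrow$ is uniform on $\{c_1,\dots,c_m\}^I$. The points common to these two sets cancel in the difference of expectations below. Since $0\le q\le b$,
\[
\mathbb{E}[q(X_I^\uparrow)]-\mathbb{E}[q(X_I^\downarrow)]\le b\,\mathbb{P}\left(\text{some coordinate of $X_I^\uparrow$ equals $c_m$}\right)\le\frac{sb}m .
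\]
The width is therefore at most $(s+1)b/m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{proposition:optimal}]
For any $f\in\mathcal{C}(b)$ and $M\in\mathcal{M}$, the vector $(f(M^TX_i))_{i=1}^n$ is feasible for \eqref{eq:qp}. So $nL_n(f\circ M)$ is at least the smallest optimal value. The function $f_n$ belongs to $\mathcal{C}(b)$, and the constraints give $f_n(M_n^TX_j)=F_j$ for each $j$. So $(f_n,M_n)$ attains that value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:main}]
Round each entry of $\beta^\star$ down to a multiple of $\gamma$. This gives a matrix $M\in\mathcal{M}$. Let $h=f^\star\circ M$. For $x\in[-C,C]^d$, each of the $k$ coordinates of $(\beta^\star-M)^Tx$ is at most $sC\gamma$ in absolute value. Since $f^\star$ is $1$-Lipschitz,
\[
\Vert h-g^\star\Vert_2^2\le k(sC\gamma)^2=\frac\epsilon2 .
\]
Let $g=f_n\circ M_n=f_n\circ M_n^+(I_n)$. Both $g$ and $h$ lie in $\mathcal{G}$ by \eqref{eq:inclusion}, and $L_n(g)\le L_n(h)$ by Proposition \ref{proposition:optimal}. Theorem \ref{theorem:key} with $t=\epsilon/2$ gives
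\[
\mathbb{P}\left(\Vert g-g^\star\Vert_2^2\ge\epsilon\right)\le 2d^s\,m^{(m+1)^s}\exp\left(-\frac{n\epsilon^2}{32B^4}\right),
\]
which is at most $\epsilon$ when $n\ge C_1\log(d)+C_2$.
\end{proof}

\section{Analyzing the two-stage estimator}\label{section:two-stage}
Theorem \ref{theorem:key} does not depend on how the candidate matrices are found. It therefore also gives a tail bound for Algorithm 3 of \cite{GG20}, the subject of Theorem 3 there. As in that paper, assume in this section that $\mathbb{E}[X]=0$ and that $\beta^\star=Q^\star R^\star$, where $Q^\star\in\mathbb{R}^{d\times k}$ has orthonormal columns and $R^\star\in\mathbb{R}^{k\times k}$ has columns of norm $r$.

The first stage of that algorithm supplies a random matrix $Q\in\mathbb{R}^{d\times k}$ with orthonormal columns. Independently of $Q$, one draws $N_0$ independent uniform points on the sphere of radius $r$ in $\mathbb{R}^k$. Let $\mathcal{R}$ be the set of $k\times k$ matrices whose columns are among these points. The estimator $\hat g$ minimizes $L_n$ over the functions $f\circ(QR)^+(I)$ with $f\in\mathcal{C}(b)$, $R\in\mathcal{R}$ and $|I|=s$.

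\begin{theorem}\label{theorem:two-stage}
Suppose that with probability at least $1-\pi$, some orthogonal matrix $P$ satisfies $\Vert QP-Q^\star\Vert_F\le\zeta$. Let $\delta>0$, let $\kappa$ be the fraction of the sphere lying within distance $\delta/\sqrt k$ of a given point on it, and let $a=C\sqrt k(\delta+\zeta r)$. Then for all $t>0$,
\[
\mathbb{P}\left(\Vert\hat g-g^\star\Vert_2^2\ge a^2+t\right)\le k(1-\kappa)^{N_0}+\pi+\Phi_n(t).
\]
This holds even if $Q$ is computed from the same $n$ samples as $L_n$.
\end{theorem}

In \cite{GG20}, the values $\pi=d^{-2}$ and $\zeta=40\sqrt2\,s\rho_0^{-1}\sqrt{\theta\log(d)/n}$ are imported from \cite{Yang}; we do not reprove that first-stage guarantee. Given these values, the bound in \cite{GG20} has the same first two terms as ours. It has the larger threshold $2\eta a+a^2+t$, and its third term is $\Psi(b^2)$, where
\[
\Psi(D)\triangleq4\binom dsN_0^k\exp\left[\left(2A\log2+2^A(4p^\star C)^s\right)n^{\frac{s-1}s}-\frac{nt^2}{2^9D}\right],\qquad A\triangleq\frac{64bB}t .
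\]
A bound with third term $\Psi(D)$ is trivial if $\Psi(D)\ge1$. It is also trivial if $t>b^2$, since $\Vert\hat g-g^\star\Vert_2^2\le b^2$. In the remaining cases the two third terms compare as follows.

\begin{proposition}\label{proposition:compare}
Suppose $p_0\le p^\star$. If $D\ge B^4/64$, $t\le b^2$ and $\Psi(D)<1$, then $\Phi_n(t)\le\Psi(D)$.
\end{proposition}

\begin{remark}
The value $D=b^2$ comes from Lemma 4 of \cite{GG20}, whose proof inserts the range $[0,b]$ of the regression functions into a deviation inequality. The quantities being averaged there are losses, which range over $[0,B^2]$, so in general that argument supports $D=B^4$. We recover the tail bound with $D=B^4$ for all parameters. We recover it with the printed value $D=b^2$ when $B^2\le8b$, which includes the case $B^2\le b$ where the losses do lie in $[0,b]$. We do not claim the printed value otherwise. This constant has no bearing on Theorem \ref{theorem:main}.
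\end{remark}

\subsection{Proofs}
\begin{proof}[Proof of Theorem \ref{theorem:two-stage}]
Fix a value of $Q$ for which $P$ exists. Each column of $PR^\star$ lies on the sphere, and has no sampled point within distance $\delta/\sqrt k$ with probability $(1-\kappa)^{N_0}$. So outside an event of total probability at most $\pi+k(1-\kappa)^{N_0}$, some $R\in\mathcal{R}$ satisfies $\Vert R-PR^\star\Vert_F\le\delta$, and then
\[
\Vert QR-\beta^\star\Vert_F\le\Vert Q(R-PR^\star)\Vert_F+\Vert(QP-Q^\star)R^\star\Vert_F\le\delta+\zeta r\sqrt k\le\frac aC .
\]
Let $I$ be a set of $s$ indices that includes the nonzero rows of $\beta^\star$, and let $M=(QR)^+(I)$. Since $\beta^\star$ is nonnegative and vanishes outside the rows in $I$, passing from $QR$ to $M$ moves no entry farther from $\beta^\star$. The coordinates of $X$ are independent, centered and bounded by $C$, so $h=f^\star\circ M$ satisfies
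\[
\Vert h-g^\star\Vert_2^2\le\mathbb{E}_X\left[\Vert(M-\beta^\star)^TX\Vert_2^2\right]\le C^2\Vert M-\beta^\star\Vert_F^2\le a^2 .
\]
We have $\hat g,h\in\mathcal{G}$ by \eqref{eq:inclusion}, and $L_n(\hat g)\le L_n(h)$ by the definition of $\hat g$. A union bound with the exceptional event of Theorem \ref{theorem:key} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{proposition:compare}]
We have $2^9D\ge8B^4$. Also $4p^\star C\ge2$, because $p_0$ integrates to $1$. It therefore suffices to show that
\[
(m+1)^s\log m\le2^{(A+s)s}\le2^{A+s}n^{\frac{s-1}s},\qquad\text{where } m=\left\lceil\frac{(s+1)A}8\right\rceil .
\]
Since $t\le b^2$, we have $A\ge64$, and so $m+1\le(s+1)A/4$. Together with $(s+1)^2\le2^{s+2}$ and $A^2\le2^A$, this gives $(m+1)^2\le2^{A+s}$. The first inequality follows, because $\log m\le(m+1)^s$. For the second, note that $t^2\le B^4\le2^9D$. Hence $\Psi(D)<1$ forces $2^{A+s}n^{\frac{s-1}s}<n$, that is, $n^{1/s}>2^{A+s}$.
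\end{proof}

\end{document}
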